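# A Counting Proof of the Throughput Equation of Buffered Non-Persistent CSMA under the Independence Assumption

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper gives a short proof of the theorem of Wong, Yin and Lee that buffered non-persistent CSMA with *K*-Exponential Backoff has throughput $-p\ln p/(1+a-p)$, where $p$ is the probability of success and $a$ is the normalized propagation delay. As in the original theorem, the nodes are identical, the network is assumed to be in equilibrium, the nodes are assumed to act independently, and the formula is a limit for a large number $n$ of nodes. The proof splits the channel time, as seen by one node, into three parts. It uses no Markov chain, no service time distribution and no Poisson assumption. Under the same assumptions, it also yields an exact equation for every $n\ge 2$, from which the limiting formula differs by at most $2/n$.

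*Index Terms* — Non-persistent CSMA, Exponential Backoff, throughput, independence assumption

## I. INTRODUCTION

In Non-Persistent Carrier Sense Multiple Access (NP-CSMA), a node transmits only after finding the channel idle, and it defers when the channel is busy. The throughput of the slotted protocol was found by Kleinrock and Tobagi [1], and a brief derivation appears in the textbook of Bertsekas and Gallager [2, Sec. 4.4]. Both treat an infinite population without buffers, and both take the number of attempts in a mini-slot to be Poisson, exactly or approximately.

Wong, Yin and Lee [3, Theorem 1] showed that the same equation governs a large network of independent input buffers with *K*-Exponential Backoff. Their proof extends the analysis of buffered Aloha by Lee and Dai [4]. It first solves a three-state Markov chain of the channel under Poisson attempts. It then solves a chain with $3(K+1)$ states for the head-of-line (HOL) packet, computes the offered load of a buffer, and substitutes the results into a quotient of two probabilities. The backoff parameters cancel in the last step. Related analyses of CSMA [5], [6] also pass through the stationary distribution of the HOL packet.

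A second line of work begins with Bianchi's model of saturated IEEE 802.11 networks [7]. There the throughput is the mean payload of a contention slot divided by its mean length, and it is expressed through the probabilities of an idle slot, a success and a collision. Kumar, Altman, Miorandi and Goyal [8] simplified and generalized that analysis. These papers also assume independence among nodes. The assumption is asymptotically justified for certain non-adaptive protocols in [9], while [10] and [11] show that it can fail for backoff protocols.

The aim of this paper is to prove the theorem of [3] without computing anything about the buffers or the backoff phases. Tag one node. At every moment, either the channel is sensed idle, or it carries a packet of some other node, or it carries a packet of the tagged node alone. Per idle mini-slot, the first two kinds of time average exactly $a+(1-p)$, which is the denominator of the throughput equation. The third kind is the output of the tagged node.

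The ingredients of this argument are not new. Averaging over contention slots is the method of [1], [2], [7] and [8], and equation (4) below is algebraically equivalent to Bianchi's throughput expression when successes and collisions have equal length. The same three cases occur as transitions of a tagged source's Markov chain in a study of age of information [12]. Lee and Dai [4] remarked, after solving their chain, that the Aloha equation depends on contention alone. What is shown here is that a single count proves the whole buffered theorem. Compared with [3], this removes both Markov chains, the offered load and the Poisson assumption. Compared with an adaptation of [7], the saving is smaller: the idle, success and collision probabilities of the channel are not needed, since $p$ enters directly at every finite $n$.

Section II describes the model and its assumptions. Section III proves the throughput equation, and section IV bounds its error for a finite population. Section V concludes the paper.

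## II. CHANNEL MODEL OF SLOTTED NP-CSMA

The network has $n\ge2$ identical nodes. Packets enter each buffer at rate $\lambda>0$, so the aggregate input rate is $\hat\lambda=n\lambda$. A transmission takes one slot, which is the unit of time, and a mini-slot has length $a>0$. An HOL packet that has collided $i$ times and senses an idle channel is sent with probability $q^{\min(i,K)}$, where $0<q<1$ and $1\le K\le\infty$. A packet that senses a busy channel waits and senses again later.

We divide the time axis into *rounds*. A round starts with one mini-slot in which the channel is sensed idle. If no node transmits, the round ends there. Otherwise it continues for one slot, and a packet is delivered if and only if exactly one node transmits. This is the timing of [3], in which a busy period lasts $1+a$ and its first mini-slot is still sensed idle. A node that is empty or waiting is simply silent in the round.

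The throughput $\hat\lambda_{out}$ is the long-run number of delivered packets per unit time. It is studied under the following two conditions.

**Equilibrium Condition:**

**EC.** *Each node delivers packets at the long-run rate $\lambda$, so that $\hat\lambda_{out}=n\lambda$. For each set of nodes, the fraction of the first $N$ rounds in which exactly that set transmits converges as $N\to\infty$.*

Probabilities of events in a round always refer to these limiting fractions.

**Independence Condition:**

**IC.** *In a round, the nodes transmit independently of one another, each with the same probability $\tau$.*

Both are assumptions of [3]. Condition **EC** spells out the equilibrium in the statement of its Theorem 1. Condition **IC** is the independence used in its equations (11)–(13). There the states of the nodes are independent and identically distributed, and an idle channel is expressed by conditioning each node on being empty or sensing, which preserves independence. We assume nothing about the dependence between different rounds, and we never need the value of $\tau$ in terms of $q$ and $K$.

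Since $\lambda>0$ and every round lasts at least $a$, we have $\tau>0$. The *probability of success* $p$ is the probability that the other $n-1$ nodes are silent in a round, given that a specified node transmits. The *attempt rate* $G$ is the number of attempts per unit of time sensed idle. Each round contains time $a$ of this kind and $n\tau$ attempts on average, so

$$aG=n\tau. \tag{1}$$

## III. THROUGHPUT OF BUFFERED NP-CSMA

Equation (3) below is the statement of [3, Theorem 1], with its large-$n$ approximation made explicit.

**Theorem 1.** *Consider buffered NP-CSMA with K-Exponential Backoff under conditions **EC** and **IC**. For every $n\ge2$,*

$$\hat\lambda_{out}=(1-\lambda)\,\frac{aG\,p}{1+a-p},\qquad p=\Big(1-\frac{aG}{n}\Big)^{n-1}. \tag{2}$$

*Along any sequence of such networks with $n\to\infty$ and with $a$ and $\hat\lambda$ fixed, $\ln p=-aG+O(1/n)$ and*

$$\hat\lambda_{out}=\frac{-p\ln p}{1+a-p}+O(1/n)=\frac{aGe^{-aG}}{1+a-e^{-aG}}+O(1/n). \tag{3}$$

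*The implied constants depend only on $a$ and $\hat\lambda$. In particular, $q$ and $K$ may vary with $n$.*

Proof: Tag one node. By **IC**, the other nodes are all silent with probability $(1-\tau)^{n-1}$, whether or not the tagged node transmits. Hence $p=(1-\tau)^{n-1}$.

Among the first $N$ rounds, let $B_N$ count those in which some other node transmits, and let $U_N$ count those in which the tagged node transmits alone. Every round with a transmission is counted exactly once, so the $N$ rounds last $aN+B_N+U_N$. During this time the tagged node delivers $U_N$ packets. Since $B_N/N\to1-p$ and $U_N/N\to\tau p$,

$$\lambda=\frac{\tau p}{a+(1-p)+\tau p},\qquad\text{that is,}\qquad \frac{\lambda}{1-\lambda}=\frac{\tau p}{1+a-p}. \tag{4}$$

Multiplying the second equation by $n(1-\lambda)$ and using (1) gives (2).

By (2), $\hat\lambda\le Gp\le Ge^{-aG/2}$, so $G$ is bounded in terms of $a$ and $\hat\lambda$. Therefore

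$$\ln p=(n-1)\ln(1-aG/n)=-aG+O(1/n).$$

In (2) we have $1-\lambda=1-\hat\lambda/n$, and the denominator is at least $a$. Substituting $aG=-\ln p+O(1/n)$ gives the first form of (3), and substituting $p=e^{-aG}+O(1/n)$ gives the second. □

The intermediate formulas of [3] can also be read from (4). The fraction $\alpha$ of time in which the channel is sensed idle is $a$ divided by the mean round length $a+1-p+\tau p$. Thus $\tau=a\lambda/(\alpha p)$, and

$$\alpha=\frac{(1-\lambda)\,a}{1+a-p},\qquad p=\Big(1-\frac{a\lambda}{\alpha p}\Big)^{n-1}. \tag{5}$$

These are finite-$n$ versions of equations (6) and (14) of [3], which are obtained there from the channel chain and the HOL chain, respectively.

The proof also explains why $q$ and $K$ cancel in [3]: the scheduling rule enters the count only through $\tau$, and $\tau$ is determined by $p$ and $n$. Theorem 1 therefore holds for any arrival process, waiting rule and backoff rule that satisfy **EC** and **IC**.

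## IV. ANALYSIS OF FINITE POPULATION

This section gives two supplements. Neither is needed for Theorem 1.

### A. *Error of the Throughput Equation*

The error in the first form of (3) has a bound that depends on $n$ alone.

**Theorem 2.** *Under conditions **EC** and **IC**, for every $n\ge2$ and $a>0$,*

$$-\frac2n\;\le\;\hat\lambda_{out}-\frac{-p\ln p}{1+a-p}\;\le\;\frac1n. \tag{6}$$

Proof: Since $\lambda>0$, equation (4) gives $p>0$, and so $0<\tau<1$. Multiply the inequalities $\tau\le-\ln(1-\tau)\le\tau/(1-\tau)$ by $(n-1)p$ and subtract $(n-1)\tau p$. This yields

$$0\le -p\ln p-(n-1)\tau p\le (n-1)\tau^2(1-\tau)^{n-2}=\frac2n\Pr\{\text{exactly two nodes transmit}\}. \tag{7}$$

If two nodes transmit, at least one of them is untagged, so the last probability is at most $1-p$. Dividing (7) by $1+a-p$ and using (4), we obtain

$$0\le\frac{-p\ln p}{1+a-p}-\frac{(n-1)\lambda}{1-\lambda}\le\frac2n. \tag{8}$$

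Delivered packets occupy disjoint slots, so $n\lambda\le1$. Hence

$$0\le\hat\lambda_{out}-\frac{(n-1)\lambda}{1-\lambda}=\lambda\,\frac{1-n\lambda}{1-\lambda}\le\lambda\le\frac1n. \tag{9}$$

The difference of the quantities bounded in (9) and (8) is the quantity in (6). □

### B. *Approximate Independence*

Exact independence at finite $n$ is an idealization, and the limit requires less. Suppose that **EC** holds and that each node transmits in a fraction $\tau$ of the rounds. Let $p$ be the probability of success of the tagged node, and let $p_0$ be the unconditional probability that the other nodes are silent. Without any independence, the count that led to (4) gives

$$\hat\lambda_{out}=(1-\lambda)\,\frac{aG\,p}{1+a-p_0}. \tag{10}$$

Now let $n\to\infty$ with $a$ and $\hat\lambda$ fixed, and assume only that $p$ and $p_0$ are both $(1+o(1))(1-\tau)^{n-1}$. Then $\hat\lambda\le Gp\le2Ge^{-aG/2}$ for large $n$, so $G$ is again bounded. It follows that $\ln p$ and $\ln p_0$ are both $-aG+o(1)$. Substitution in (10) gives (3) with $o(1)$ in place of $O(1/n)$.

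## V. CONCLUSION

For identical nodes in equilibrium that attempt independently, the throughput equation of buffered NP-CSMA follows from one count of the channel time seen by a tagged node. The count is exact for every population size, and the formula $-p\ln p/(1+a-p)$ lies within $2/n$ of the throughput. As in Theorem 1 of [3], equilibrium and independence are hypotheses. The argument does not decide which retransmission factors lead to an equilibrium or to a bounded mean delay. Those questions depend on the backoff rule and are treated separately in [3].
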